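# Sharp smoothed bounds for convex regularization with ill-conditioned operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Gaussian noise can remove the effect of conditioning on a composite convex regularizer. Let $D$ be an $n\times n$ operator of norm one, and add independent $N(0,\varepsilon^2/n)$ noise to its entries. For every $D$ and $\varepsilon>0$ we find how large the statistical dimension of the preimage of a fixed convex cone of statistical dimension $d$ can be. The upper and lower bounds hold with high probability, and they agree up to an additive $O(\sqrt{n\log n})$ and the replacement of $d$ by $d+1$. For the worst operator, fixed $\varepsilon$ and $d=o(n)$, the main term is asymptotic to $\frac12\sqrt{(\varepsilon^{-2}-1)nd}$ if $\varepsilon<1$, to $\frac13(4nd^2)^{1/3}$ if $\varepsilon=1$, and to $d/(1-\varepsilon^{-2})$ if $\varepsilon>1$. The square-root loss already occurs in $\ell_1$-analysis. We also give a counterexample to a bound of Amelunxen, Lotz and Walvin in terms of the matrix condition number of a random projection. The proofs combine the Gaussian min-max theorem with a comparison between arbitrary and ellipsoidal cones.

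## I. Introduction

A structured vector $x_0\in\mathbb R^n$ can often be recovered from $m<n$ linear measurements by solving

$$\text{minimize } f(x)\quad\text{subject to}\quad \Omega x=\Omega x_0, \tag{I.1}$$

where $f$ is convex. In many applications $f(x)=f_0(Dx)$, with $f_0$ a well-understood function such as the $\ell_1$-norm and $D$ an analysis operator. One would like to transfer guarantees from $f_0$ to $f$. This can be done at the cost of the squared condition number of $D$, but for operators such as finite differences that cost is prohibitive.

Amelunxen, Lotz and Walvin [1] proposed to lower the cost by randomization. Their aim was a bound that stays proportional to the complexity of $f_0$ when $D$ is ill-conditioned. In this article we examine how much of this aim can be reached. We first show that the matrix condition number of a random projection does not give such a bound. We then let the randomness act on the problem itself, by adding Gaussian noise to $D$, and solve the resulting extremal problem. Noise of any fixed size removes the condition number. However, a bound that is proportional to the complexity of $f_0$, uniformly in $D$, requires noise as large as the operator.

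### A. Condition bounds for the statistical dimension

The statistical dimension of a closed convex cone $C\subseteq\mathbb R^n$ is $\delta(C)=\mathbb E\|\Pi_C(g)\|^2$, where $g$ is standard Gaussian and $\Pi_C$ is the projection onto $C$. We write $\delta(f,x_0)$ for the statistical dimension of the closed descent cone of $f$ at $x_0$. For Gaussian $\Omega$, problem (I.1) changes from failure to success at $m=\delta(f,x_0)+O(\sqrt n)$ [2], [3].

If $D$ is invertible and $C$ is the descent cone of $f_0$ at $y_0=Dx_0$, then the descent cone of $f$ at $x_0$ is $D^{-1}C$. Every closed convex cone is a descent cone, so the question is one about linear images of cones. For invertible $A$ with condition number $\kappa(A)$, one has

$$\delta(AC)\le\kappa(A)^2\,\delta(C). \tag{I.2}$$

See [1, Theorem A], which also has a version with Renegar's condition number, and the earlier work [4], [5]. The randomized bound stated in [1, Theorem B] is

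$$\delta(AC)\le\mathbb E_Q\big[\kappa(P_mQA)^2\big]\,\delta(C)+(n-m)\eta\quad\text{if } m\ge\delta(C)+2\sqrt{m\log(2/\eta)}. \tag{I.3}$$

Here $Q$ is a Haar orthogonal matrix and $P_m$ keeps the first $m$ coordinates. This inequality can fail by a factor of order $n/\log n$.

**Example I.1.** Let $C=\{y:\sum_{i\ge2}|y_i|\le-y_1\}$ be the descent cone of the $\ell_1$-norm at the first coordinate vector. Then $\delta(C)=O(\log n)$ [3]. Let $A=\operatorname{diag}(b,1,\dots,1)$ with $0<b<1$. As $b\downarrow0$, the cones $AC$ exhaust an open half-space, so $\delta(AC)\to n-\frac12$.

Let $w$ be the first column of $P_mQ$. Then $(P_mQA)(P_mQA)^T=I-(1-b^2)ww^T$, and $1-\|w\|^2$ has the $\mathrm{Beta}(\frac{n-m}2,\frac m2)$ distribution. For $m\le n-3$ it follows that

$$\mathbb E_Q\big[\kappa(P_mQA)^2\big]\le\mathbb E\,\frac1{1-\|w\|^2}=\frac{n-2}{n-m-2}.$$

Take $m=\lfloor n/2\rfloor-1$ and $\eta=1/n$. For large $n$ the hypothesis of (I.3) holds, and its right-hand side is at most $2\delta(C)+1=O(\log n)$.

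The argument in [1] applies a projection formula to the cone $AC$. It therefore needs $\delta(AC)$ in place of $\delta(C)$ in the condition on $m$. The example concerns only the version of [1, Theorem B] with the matrix condition number, and it does not affect (I.2).

### B. Main results – a fixed operator

From now on $D\in\mathbb R^{n\times n}$ has singular values $1=\sigma_1\ge\dots\ge\sigma_n\ge0$. For $\varepsilon>0$ put

$$D_\varepsilon=D+\frac{\varepsilon}{\sqrt n}\,G,$$

where $G$ has independent standard Gaussian entries. This matrix is almost surely invertible. Throughout, $c$ denotes an absolute constant.

For $p\in[0,1]^n\setminus\{0\}$, let $\theta=\theta(p)$ be the positive solution of

$$\theta=\frac{\varepsilon^2}{n}\sum_{i=1}^n\frac{\theta+p_i}{\theta+p_i+(1-p_i)\sigma_i^2}. \tag{I.4}$$

There is exactly one, because the right-hand side is concave and bounded and has a positive limit at $0$. Define

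$$\mu(p)=\sum_{i=1}^n\frac{(1+\theta)\,p_i}{\theta+p_i+(1-p_i)\sigma_i^2},\qquad \Phi_{D,\varepsilon}(d)=\sup\Big\{\mu(p):\sum_ip_i=d\Big\}.$$

The vector $p$ describes how a cone spreads its dimension over the singular directions of $D$.

**Theorem A.** *Let $\varepsilon>0$, $0<d\le n$ and $\eta\in(0,1)$.*

1. *For every fixed closed convex cone $C\subseteq\mathbb R^n$ with $\delta(C)\le d$, with probability at least $1-\eta$,*
$$\delta(D_\varepsilon^{-1}C)\le\Phi_{D,\varepsilon}(d)+c\sqrt{n\log(2n/\eta)}.$$
2. *There is a closed convex cone $C$ with $\delta(C)\le d+1$, depending only on $D$, $\varepsilon$ and $d$, such that with probability at least $1-\eta$,*
$$\delta(D_\varepsilon^{-1}C)\ge\Phi_{D,\varepsilon}(d)-c\sqrt{n\log(2/\eta)}.$$

The error terms depend on neither $D$ nor $\varepsilon$. A first consequence is that the noise acts on the condition number like a ridge penalty. Set

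$$\theta_{\min}=\inf\Big\{\theta>0:\frac{\varepsilon^2}n\sum_i\frac1{\sigma_i^2+\theta}\le1\Big\},\qquad\kappa_\varepsilon(D)^2=\frac{1+\theta_{\min}}{\sigma_n^2+\theta_{\min}}.$$

The number $\kappa_\varepsilon(D)$ is always finite, and it is at most $\kappa(D)$.

**Corollary I.2.** *For every fixed closed convex cone $C$, with probability at least $1-\eta$,*

$$\delta(D_\varepsilon^{-1}C)\le\kappa_\varepsilon(D)^2\,\delta(C)+c\sqrt{n\log(2n/\eta)}.$$

*The factor is optimal in the following sense. Let $D^{(N)}$ be block diagonal with $N$ copies of $D$, so that $\kappa_\varepsilon(D^{(N)})=\kappa_\varepsilon(D)$. If $0\le K<\kappa_\varepsilon(D)^2$, then there are $b>0$ and cones $C_N$ such that $\delta((D^{(N)}_\varepsilon)^{-1}C_N)\ge K\delta(C_N)+bN$ with probability tending to one.*

**Example I.3.** The square finite difference matrix, the running example of [1], has singular values $2\cos\frac{i\pi}{2n+1}$ and condition number of order $n$. After scaling to norm one, $\frac1n\sum_i(\sigma_i^2+\theta)^{-1}$ converges to $(\theta(1+\theta))^{-1/2}$. Hence, for fixed $\varepsilon$ and $n\to\infty$,

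$$\kappa_\varepsilon(D)\to\frac{1+\sqrt{1+4\varepsilon^4}}{2\varepsilon^2}\le1+\varepsilon^{-2}.$$

For this operator, any fixed amount of noise gives a factor that is bounded in $n$.

### C. Main results – the worst operator

The behaviour in Example I.3 does not extend to all operators. For real $k\in(0,n]$ let $\theta_k$ be the positive root of

$$\theta(1+\theta-\varepsilon^2)=\varepsilon^2k/n, \tag{I.5}$$

and put

$$\Psi_\varepsilon(d)=\max_{d\le k\le n}\ \frac{1+\theta_k}{\theta_k/d+1/k}.$$

**Theorem B.** *Let $\varepsilon>0$ and $0<d\le n$. Every $D\in\mathbb R^{n\times n}$ of norm one satisfies*

$$\Phi_{D,\varepsilon}(d)\le\Psi_\varepsilon(d)\le d+\frac{\sqrt{nd}}{2\varepsilon},$$

*and some orthogonal projection $D$ satisfies $\Phi_{D,\varepsilon}(d)\ge\Psi_\varepsilon(d)-1$. If $\varepsilon$ is fixed and $d/n\to0$, then*

$$\Psi_\varepsilon(d)\sim\begin{cases}\frac12\sqrt{(\varepsilon^{-2}-1)\,nd}&\text{if }\varepsilon<1,\\[2pt] \frac13(4nd^2)^{1/3}&\text{if }\varepsilon=1,\\[2pt] d/(1-\varepsilon^{-2})&\text{if }\varepsilon>1.\end{cases}$$

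*If $\varepsilon>1$, then $\Psi_\varepsilon(d)\le d/(1-\varepsilon^{-2})$ for all $d$.*

Without noise, the statistical dimension can jump from $O(\log n)$ to almost $n$, as in Example I.1. With noise of any fixed size, a cone of statistical dimension $o(n)$ keeps statistical dimension $o(n)$ with high probability, whatever the operator.

For fixed $\varepsilon$, Theorems A and B also decide when there is a constant $K$ such that

$$\delta(D_\varepsilon^{-1}C)\le K\big(\delta(C)+\sqrt{n\log(2n)}\big)$$

holds with probability at least $1/2$ for all $n$, $D$ and $C$. Such a constant exists if and only if $\varepsilon>1$. For the necessity, take $d=\sqrt n$.

The square-root loss is not confined to specially designed regularizers.

**Corollary I.4.** *Let $0<\varepsilon<1$, let $y_0\in\mathbb R^n$ have exactly $s\ge1$ nonzero entries, and let $k$ be an integer with*

$$1\le k\le\min\Big\{n-s,\ \sqrt{(\varepsilon^{-2}-1)\,ns}\Big\}.$$

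*Let $D$ be a coordinate projection that sets $k$ coordinates outside the support of $y_0$ to zero. Then, with probability at least $1-\eta$,*

$$\delta\big(\|D_\varepsilon\cdot\|_1,\,D_\varepsilon^{-1}y_0\big)\ge k/2-c\sqrt{n\log(2/\eta)}.$$

For comparison, $\delta(\|\cdot\|_1,y_0)=O(s\log(2n/s))$ [3]. If $\varepsilon=1/2$ and $s=\lceil\sqrt n\rceil$, the $\ell_1$-norm needs order $\sqrt n\log n$ measurements, while the perturbed analysis problem needs at least order $n^{3/4}$.

### D. Scope and related work

The perturbation model is that of smoothed analysis [6]. Smoothed bounds are known for the matrix condition number [7] and for condition numbers in linear programming [8], [9]. For $\varepsilon\le1$, the bound of [7] gives $\kappa(D_\varepsilon)=O(n/\varepsilon)$ with constant probability, and inserting this into (I.2) gives nothing below the trivial bound $n$. Bounds for $\ell_1$-analysis that use the Gram matrix of the operator appear in [10]. A square-root law is known for total variation without perturbation [11]. We know of no earlier determination of the smoothed worst case of the statistical dimension.

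Our main tool is Gordon's inequality [12] together with its converse for convex problems, which is due to Stojnic [13] and to Thrampoulidis, Oymak and Hassibi [14]. Estimating a statistical dimension by a test point in a cone or its polar is a standard device [3], [10]. Lemma III.1 combines it with the first Wiener chaos, and other uses of chaos expansions for cones can be found in [15]. Formulas related to Lemma IV.1 occur in capacity computations for ellipsoids [16]. The equation for $\theta_{\min}$ is familiar from the spectral theory of deformed random matrices [17].

*1) A note on the model.* We treat square operators and Gaussian noise, and the cone is chosen before the noise. In terms of regularizers, the coefficient vector $y_0$ is fixed and the signal is $x_0=D_\varepsilon^{-1}y_0$. The results describe perturbed problem instances. They are not a method for recovering a fixed signal by adding noise to $D$.

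*2) A note on sharpness.* Theorem A is sharp over the class of all cones, and a particular cone may behave better. Its two bounds are informative when the main term exceeds $\sqrt{n\log n}$. For the $\ell_1$-norm and fixed $\varepsilon<1$, a factor of order $\sqrt{\log(2n/s)}$ remains between the main terms of Theorem B and Corollary I.4.

### E. Organisation of the paper

Section II reduces the problem to one about Gaussian vectors. Sections III and IV prove the two parts of Theorem A. Section V optimizes over the operator and proves Theorem B, and Section VI proves the corollaries.

## II. Perturbed operators and Gaussian comparison

### A. Normalization

The law of $G$ and the statistical dimension are orthogonally invariant, and scaling a matrix does not change the preimage of a cone. We may therefore replace $D_\varepsilon$ by $M+G$, where

$$M=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_i=\sigma_i\sqrt n/\varepsilon,$$

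and cones are written in a basis of left singular vectors of $D$.

Given $p\ne0$, let $\theta=\theta(p)$ and $s_i=\theta+p_i+(1-p_i)\sigma_i^2$. Define

$$\rho=\frac{n\theta}{\varepsilon^2},\quad u=\frac\theta{1+\theta},\quad\alpha_i=\frac{(1-p_i)\sigma_i^2}{s_i},\quad\beta_i=\frac{(1-p_i)\theta}{s_i},\quad q_i=\frac{(1+\theta)p_i}{s_i}.$$

The definitions and (I.4) give

$$\alpha_i+\beta_i+q_i=1,\qquad\rho=n-\sum_i\alpha_i=\sum_i(\beta_i+q_i),\qquad\mu(p)=\sum_iq_i, \tag{II.1}$$

as well as

$$\alpha_i=\frac{\lambda_i^2\beta_i}\rho,\qquad\frac{\lambda_1^2}\rho=\frac{1-u}u,\qquad u\alpha_i\le(1-u)\beta_i,\qquad p_i\beta_i=u(1-p_i)q_i. \tag{II.2}$$

### B. The statistical dimension and random kernels

We use the following facts from [2]. The statistical dimension is monotone under inclusion. If $C^\circ$ is the polar cone, then

$$\delta(C)=\mathbb E\operatorname{dist}^2(g,C^\circ)=n-\mathbb E\operatorname{dist}^2(g,C).$$

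Let $\Omega\in\mathbb R^{m\times n}$ be Gaussian, with $1\le m\le n$. By [2, Theorem I], the probability that $\ker\Omega$ meets a closed convex cone $K$ nontrivially is at least $1/2$ if $\delta(K)\ge m+6\sqrt n$, and at most $1/2$ if $\delta(K)\le m-6\sqrt n$.

Take $\Omega$ independent of $G$. Let $\mathcal H_m$ be the event that some $x\ne0$ satisfies $(M+G)x\in C$ and $\Omega x=0$. Conditioning on $G$ gives

$$\begin{aligned}\mathbb P\{\delta((M+G)^{-1}C)\ge m+6\sqrt n\}&\le2\,\mathbb P(\mathcal H_m),\\ \mathbb P\{\delta((M+G)^{-1}C)\le m-6\sqrt n\}&\le2\,\mathbb P(\mathcal H_m^c).\end{aligned} \tag{II.3}$$

### C. The auxiliary problem

**Theorem II.1** ([14, Theorem II.1 and (21)]). *Let $S\subset\mathbb R^n$ and $T\subset\mathbb R^N$ be compact and let $\psi$ be continuous on $S\times T$. Let $\Gamma\in\mathbb R^{N\times n}$, $g\in\mathbb R^n$ and $\xi\in\mathbb R^N$ have independent standard Gaussian entries. Put*

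$$X=\min_{x\in S}\max_{z\in T}\big[\langle z,\Gamma x\rangle+\psi(x,z)\big],\qquad Y=\min_{x\in S}\max_{z\in T}\big[\|x\|\langle\xi,z\rangle-\|z\|\langle g,x\rangle+\psi(x,z)\big].$$

*Then $\mathbb P\{X<b\}\le2\,\mathbb P\{Y\le b\}$ for all $b\in\mathbb R$. If $S$ and $T$ are convex and $\psi$ is convex-concave, then also $\mathbb P\{X>b\}\le2\,\mathbb P\{Y\ge b\}$.*

Let $g,h\in\mathbb R^n$ and $h'\in\mathbb R^m$ be independent standard Gaussian vectors. For a unit vector $x$ define

$$R(x)=\big(\operatorname{dist}^2(Mx+h,C)+\|h'\|^2\big)^{1/2},\qquad F(x)=R(x)-\langle g,x\rangle.$$

**Lemma II.2.** *With $S_+=\{x\in S^{n-1}:x_1\ge0\}$,*

$$\mathbb P(\mathcal H_m)\le2\,\mathbb P\Big\{\min_{S^{n-1}}F\le0\Big\},\qquad\mathbb P(\mathcal H_m^c)\le2\,\mathbb P\Big\{\min_{S_+}F\ge0\Big\}.$$

*Proof.* Stack $G$ and $\Omega$ to form $\Gamma$, and let $\xi=(h,h')$. Let $T$ be the intersection of $C^\circ\times\mathbb R^m$ with the unit ball, and let $\psi(x,z)=\langle z,(Mx,0)\rangle$.

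The inner maximum in $X$ is the distance from $((M+G)x,\Omega x)$ to $C\times\{0\}$. For a unit vector $x$, the maximum of $\langle z,(Mx+h,h')\rangle$ over unit vectors $z\in T$ is $R(x)$. This also holds when $R(x)=0$, because $C^\circ\times\mathbb R^m$ contains a line. The inner maximum in $Y$ is thus $\max\{F(x),0\}$.

For the first inequality, take $S=S^{n-1}$ and let $b\downarrow0$.

For the second, take the convex set $S=\{x:\|x\|\le1,\ x_1\ge r\}$ with $0<r<1$. On $\mathcal H_m^c$ we have $X>0$, so letting $b\downarrow0$ gives $\mathbb P(\mathcal H_m^c)\le2\,\mathbb P\{Y>0\}$. If $Y>0$, then $F$ is positive at every unit vector with $x_1\ge r$. Now let $r\downarrow0$ and use the continuity of $F$. ∎

For fixed unit $x$, the quantity $R(x)$ is 1-Lipschitz in $(h,h')$, and $\langle g,x\rangle$ is 1-Lipschitz in $g$. We will use that a $\sqrt2$-Lipschitz function of a standard Gaussian vector has variance at most 2. Moreover, a one-sided deviation of size $a$ from its mean or median has probability at most $e^{-a^2/4}$.

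## III. Upper bounds for arbitrary cones

### A. Comparison with an ellipsoidal cone

Suppose that a random point of a small cone depends linearly, in part, on a Gaussian vector. The next lemma shows that the remaining part must be large. It contains all the information on $C$ that we need.

**Lemma III.1.** *Let $\delta(C)\le d\le n$. Let $\gamma$ be a standard Gaussian vector and $y$ a square-integrable random vector with values in $C$. Suppose that $y_i=a_i\gamma_i+\tilde y_i$, with constants $a_i\ge0$ and $\mathbb E[\gamma_i\tilde y_i]=0$. Then there is $p\in[0,1]^n$ with $\sum_ip_i=d$ such that $p_i>0$ whenever $a_i>0$, and*

$$\sum_{i:\,a_i>0}\frac{1-p_i}{p_i}\,a_i^2\le\mathbb E\|\tilde y\|^2. \tag{III.1}$$

*Proof.* Increasing the $p_i$ preserves (III.1), so it suffices to achieve $\sum_ip_i\le\delta(C)$. If all $a_i$ vanish, take $p=0$.

Otherwise set $p_i=\min\{1,ba_i\}$ for $b>0$. The left-hand side of (III.1) equals $b^{-2}\sum_ip_i(1-p_i)$. This is continuous in $b$, tends to infinity as $b\downarrow0$, and vanishes for large $b$. Choose $b$ so that equality holds in (III.1).

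Let $\gamma''$ be a standard Gaussian vector independent of $(\gamma,y)$. Put $r_i=1/\max\{1,ba_i\}$ and $\gamma_i'=r_i\gamma_i+\sqrt{1-r_i^2}\,\gamma_i''$. Then $\gamma'$ is standard Gaussian and $\mathbb E[\gamma_i\mid\gamma']=r_i\gamma_i'$. Since $C$ is a closed convex cone, $z=b\,\mathbb E[y\mid\gamma']$ lies in $C$. Its coordinates are

$$z_i=p_i\gamma_i'+b\,\mathbb E[\tilde y_i\mid\gamma'],$$

and the second term is orthogonal to $\gamma_i'$ in $L^2$. Therefore

$$n-\delta(C)\le\mathbb E\|\gamma'-z\|^2\le\sum_i(1-p_i)^2+b^2\,\mathbb E\|\tilde y\|^2=\sum_i(1-p_i)^2+\sum_ip_i(1-p_i).$$

The right-hand side is $n-\sum_ip_i$. ∎

### B. A second moment inequality

**Proposition III.2.** *Let $\delta(C)\le d$ with $0<d\le n$. Let $x$ and $y$ be square-integrable random vectors on a probability space carrying $g$ and $h$, with $\mathbb E\|x\|^2\le1$ and $y\in C$. Then*

$$\big(\mathbb E\langle g,x\rangle\big)^2-\mathbb E\|y-Mx-h\|^2\le\Phi_{D,\varepsilon}(d).$$

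*Proof.* Put $e=y-Mx-h$ and $t=\mathbb E\langle g,x\rangle$. For a random vector $z$, let $\bar z_i$ be the orthogonal projection of $z_i$ in $L^2$ onto the span of $g_i$ and $h_i$, and let $\tilde z=z-\bar z$. Then

$$\bar e_i=\bar y_i-\lambda_i\bar x_i-h_i,\qquad\tilde y=M\tilde x+\tilde e,\qquad t=\sum_i\mathbb E[g_i\bar x_i].$$

Write $\bar y_i=a_i\gamma_i$, where $a_i\ge0$ and $\gamma_i$ is a combination of $g_i$ and $h_i$ of unit variance. Then $\gamma$ is standard Gaussian, and Lemma III.1 provides a vector $p$. We use the notation of Section II-A for this $p$, and put $\tau=t^2/\rho$.

Since $1+\lambda_1^2/\rho=1/u$, the Cauchy–Schwarz inequality and (III.1) give

$$\mathbb E\|\tilde e\|^2+\rho\,\mathbb E\|\tilde x\|^2\ge u\,\mathbb E\|\tilde y\|^2\ge u\sum_i\frac{1-p_i}{p_i}a_i^2. \tag{III.2}$$

Here and below, a term with $a_i=0$ is read as zero. Define

$$J_i=\mathbb E\,\bar e_i^{\,2}+\rho\,\mathbb E\Big(\bar x_i-\frac t\rho g_i\Big)^2+u\,\frac{1-p_i}{p_i}a_i^2.$$

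Expanding the squares and using (III.2), we find

$$\sum_iJ_i\le\mathbb E\|e\|^2+\rho\,\mathbb E\|x\|^2-2t^2+\tau n.$$

As $\mathbb E\|x\|^2\le1$ and $t^2=\tau\rho$, it follows that

$$t^2-\mathbb E\|e\|^2\le\rho+\tau(n-\rho)-\sum_iJ_i. \tag{III.3}$$

To bound $J_i$ from below, consider

$$v_i:=h_i+\frac{\lambda_it}\rho g_i=\bar y_i-\lambda_i\Big(\bar x_i-\frac t\rho g_i\Big)-\bar e_i.$$

If $p_i<1$, then Cauchy–Schwarz and (II.2) give

$$\mathbb E v_i^2\le\Big(\frac{p_i}{u(1-p_i)}+\frac{\lambda_i^2}\rho+1\Big)J_i=\frac{q_i+\alpha_i+\beta_i}{\beta_i}J_i=\frac{J_i}{\beta_i}.$$

Hence $J_i\ge\beta_i\,\mathbb Ev_i^2=\beta_i+\tau\alpha_i$. This also holds if $p_i=1$, since then $\alpha_i=\beta_i=0$. By (III.3) and (II.1),

$$t^2-\mathbb E\|e\|^2\le\Big(\rho-\sum_i\beta_i\Big)+\tau\Big(n-\rho-\sum_i\alpha_i\Big)=\mu(p).\qquad∎$$

The last line explains equation (I.4): it is the choice of $\theta$ that eliminates the unknown $t$.

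### C. Proof of Theorem A, part 1

Write $\Phi=\Phi_{D,\varepsilon}(d)$. We show that, for $a>0$,

$$\Phi+8(a+3)\sqrt n\le m\le n\quad\Longrightarrow\quad\mathbb P(\mathcal H_m)\le10\sqrt n\,e^{-a^2/4}. \tag{III.4}$$

The hypothesis forces $a+3\le\sqrt n$. For an integer $\ell\ge0$ define

$$V_\ell=\min_{x\in S^{n-1}}\big[(R(x)-\ell)_++(\ell-\langle g,x\rangle)_+\big],\qquad\varphi=(\mathbb EV_\ell^2)^{1/2}.$$

The function $V_\ell$ is $\sqrt2$-Lipschitz in $(g,h,h')$. Choose a minimizer $x$ measurably, and put $y=\Pi_C(Mx+h)$ and $t=\mathbb E\langle g,x\rangle\le\sqrt n$. We have $R(x)\le\ell+V_\ell$ and $\ell\le t+\mathbb EV_\ell$. Hence

$$m+\mathbb E\|y-Mx-h\|^2=\mathbb ER(x)^2\le(t+2\varphi)^2.$$

Proposition III.2 now gives $m\le\Phi+4\varphi\sqrt n+4\varphi^2$, which implies $\varphi\ge a+3$. Since $\operatorname{Var}V_\ell\le2$, we get $\mathbb EV_\ell\ge\varphi-\sqrt2\ge a+1$, and so $\mathbb P\{V_\ell\le1\}\le e^{-a^2/4}$.

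Suppose that $\|g\|\le2\sqrt n$, which fails with probability at most $e^{-n/2}\le e^{-a^2/4}$. If $F(x)\le0$ for a unit vector $x$, then $\ell=\lceil\langle g,x\rangle\rceil$ lies in $\{0,\dots,\lceil2\sqrt n\rceil\}$ and $V_\ell\le1$. Lemma II.2 and a union bound give $\mathbb P(\mathcal H_m)\le2(2\sqrt n+3)e^{-a^2/4}$. This proves (III.4).

Finally, choose $a$ with $20\sqrt n\,e^{-a^2/4}=\eta$, and let $m=\lceil\Phi+8(a+3)\sqrt n\rceil$. If $m>n$, the claim follows from $\delta\le n$. Otherwise it follows from (III.4) and (II.3). ∎

## IV. Extremal cones

### A. Ellipsoidal cones

For $p\in[0,1]^n$ let $C_p$ be the closed convex cone of all $y\in\mathbb R^n$ such that

$$y_1\ge\Big(\sum_{i\ge2:\,p_i>0}\frac{1-p_i}{p_i}\,y_i^2\Big)^{1/2},\qquad y_i=0\ \text{ if } i\ge2\text{ and }p_i=0.$$

Its axis is a top singular direction of $D$.

**Lemma IV.1.** *We have $\delta(C_p)\le1+\sum_ip_i$.*

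*Proof.* Put $z_i=(1-p_i)g_i$ for $i\ge2$, and $z_1=-(\sum_{i\ge2}p_i(1-p_i)g_i^2)^{1/2}$. By Cauchy–Schwarz, $z\in C_p^\circ$. Since $z_1$ is independent of $g_1$,

$$\delta(C_p)\le\mathbb E\|g-z\|^2=1+\sum_{i\ge2}p_i(1-p_i)+\sum_{i\ge2}p_i^2.\qquad∎$$

### B. The lower bound

**Proposition IV.2.** *For every $p\in[0,1]^n\setminus\{0\}$, with probability at least $1-\eta$,*

$$\delta\big((M+G)^{-1}C_p\big)\ge\mu(p)-c\sqrt{n\log(2/\eta)}.$$

Part 2 of Theorem A follows from this and Lemma IV.1, on choosing $p$ with $\sum_ip_i=d$ and $\mu(p)\ge\Phi_{D,\varepsilon}(d)-1$.

*Proof.* Write $\mu=\mu(p)$ and take $C=C_p$. We show that, for $a>0$,

$$1\le m\le\mu-(126+4a)\sqrt n\quad\Longrightarrow\quad\mathbb P(\mathcal H_m^c)\le2e^{-a^2/4}. \tag{IV.1}$$

To deduce the proposition, choose $a$ with $4e^{-a^2/4}=\eta$ and apply (II.3) with the largest admissible $m$. If there is no such $m$, the claim is trivial. Since $\mu\le n$, the hypothesis of (IV.1) forces $n\ge\mu>126^2$.

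*(1) A candidate point.* We follow the equality case of Proposition III.2. Let $\tau>0$ be a parameter and $t=\sqrt{\tau\rho}$. For $1\le i\le n$ put

$$v_i=h_i+\frac{\lambda_it}\rho g_i,\qquad x_i=\frac t\rho g_i-\frac{\lambda_i\beta_i}\rho v_i,\qquad y_i=q_iv_i,\qquad e_i=-\beta_iv_i.$$

Then $e_i=y_i-\lambda_ix_i-h_i$. Three further numbers will supply the component along the axis:

$$y_*=\Big(\sum_{i:\,p_i>0}\frac{1-p_i}{p_i}y_i^2\Big)^{1/2},\qquad x_*=\frac{(1-u)y_*}{\lambda_1},\qquad e_*=uy_*.$$

By (II.2),

$$uy_*^2=\sum_iq_i\beta_iv_i^2,\qquad\rho x_*^2=u(1-u)y_*^2,\qquad e_i^2+\rho\Big(x_i-\frac t\rho g_i\Big)^2=\beta_i(\alpha_i+\beta_i)v_i^2.$$

Define

$$U=\rho(\|x\|^2+x_*^2),\qquad W=2t\langle g,x\rangle-t^2-\|e\|^2-e_*^2.$$

Adding the preceding identities, with $e_*^2+\rho x_*^2=uy_*^2$, gives

$$W=U+\tau\|g\|^2-t^2-\sum_i\beta_iv_i^2. \tag{IV.2}$$

Since $\beta_i\,\mathbb Ev_i^2=\beta_i+\tau\alpha_i$, it follows from (II.1) that $\mathbb EW=\mu+\mathbb EU-\rho$.

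*(2) Choice of $\tau$.* We have $U=\sum_iU_i$, where the variables $U_i=\rho x_i^2+(1-u)q_i\beta_iv_i^2$ are independent and

$$\mathbb EU_i=\tau\big[(1-\alpha_i)^2+(1-u)q_i\alpha_i\big]+\alpha_i\beta_i+(1-u)q_i\beta_i. \tag{IV.3}$$

By (II.1), this gives $\mathbb EU=\rho-A+\tau B$ with

$$A=\sum_i\big[\beta_i^2+q_i(1+u\beta_i)\big],\qquad B=\sum_i\big[\beta_i^2+q_i(1+\beta_i-u\alpha_i)\big].$$

Let $Z=\sum_i(\beta_i^2+q_i)$, so that $\mu\le Z\le n$. Since $0\le u\alpha_i\le\beta_i$, both $A$ and $B$ lie in $[Z,2Z]$. Set $\tau=(A-24\sqrt Z)/B$. Then $0<\tau\le2$, and

$$\mathbb EU=\rho-24\sqrt Z,\qquad\mathbb EW\ge\mu-24\sqrt n.$$

*(3) Fluctuations.* A nonnegative quadratic form $Q$ in a centred Gaussian vector has $\operatorname{Var}Q\le2(\mathbb EQ)^2$. From (IV.3) we get $\mathbb EU_i\le2(1-\alpha_i)+\beta_i\le3(\beta_i+q_i)$, and so $\operatorname{Var}U\le36Z$. Each of $\tau\|g\|^2$ and $\sum_i\beta_iv_i^2$ has variance at most $8n$. By (IV.2), the standard deviation of $W$ is at most $12\sqrt n$.

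By Chebyshev's inequality, each of the six conditions

$$U\le\rho,\quad W\ge\mu-72\sqrt n,\quad\|h'\|^2\le m+6\sqrt n,\quad\|g\|^2\le4n,\quad|g_1|\le4,\quad|h_1|\le4$$

fails with probability at most $1/16$. They hold together with probability greater than $1/2$, and we work on this event.

Here $\|x\|^2+x_*^2\le1$. Since $W>0$ and $t>0$, we have $0<\langle g,x\rangle\le2\sqrt n$. Put $r=(\|e\|^2+e_*^2+\|h'\|^2)^{1/2}$. The inequality $\langle g,x\rangle^2\ge2t\langle g,x\rangle-t^2$ gives

$$\langle g,x\rangle^2-r^2\ge W-\|h'\|^2\ge\mu-m-78\sqrt n\ge(48+4a)\sqrt n.$$

Dividing by $\langle g,x\rangle+r\le4\sqrt n$, we obtain $\langle g,x\rangle-r\ge12+a$.

*(4) Passing to the hemisphere.* Define $\hat x$ and $\hat y$ by replacing the first coordinates of $x$ and $y$ with

$$\hat x_1=\Big(1-\sum_{i\ge2}x_i^2\Big)^{1/2}\ge x_*,\qquad\hat y_1=\lambda_1\hat x_1+e_*\ge y_*.$$

Then $\hat x\in S_+$ and $\hat y\in C_p$, and $\hat y-M\hat x-h=(e_*-h_1,e_2,\dots,e_n)$. Consequently

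$$R(\hat x)\le r+|h_1|,\qquad\langle g,\hat x\rangle\ge\langle g,x\rangle-2|g_1|,$$

and $F(\hat x)\le-a$.

The $\sqrt2$-Lipschitz function $\min_{S_+}F$ therefore has median at most $-a$, so it is nonnegative with probability at most $e^{-a^2/4}$. Lemma II.2 gives (IV.1). ∎

## V. Optimizing over the operator

In this section we prove Theorem B. For $k\ge d$ and $0<u<1$ put

$$H(k,u)=\Big(\frac ud+\frac{1-u}k\Big)^{-1},\qquad u_k=\frac{\theta_k}{1+\theta_k}.$$

Then $\Psi_\varepsilon(d)=\max_{d\le k\le n}H(k,u_k)$. In the notation of Section II-A, equation (I.5) is equivalent to

$$\rho=un+(1-u)k. \tag{V.1}$$

### A. The upper bound

Fix $D$ and a vector $p$ with $\sum_ip_i=d$, and write $\mu=\mu(p)$. Define $z_i$ by

$$\beta_i=u(1-q_i)+(1-u)z_i.$$

By (II.1) and (II.2),

$$0\le z_i\le1-q_i,\qquad p_i=\frac{uq_i}{u+(1-u)z_i}\le q_i.$$

The number $k=\sum_i(q_i+z_i)$ thus satisfies $d\le\mu\le k\le n$. Summing $\beta_i+q_i$ over $i$ gives (V.1), so $u=u_k$.

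Omit the indices with $q_i+z_i=0$. Using $q_i+z_i\le1$ and then Cauchy–Schwarz, we get

$$\sum_iq_iz_i\le\sum_i\frac{q_iz_i}{q_i+z_i}=\mu-\sum_i\frac{q_i^2}{q_i+z_i}\le\mu-\frac{\mu^2}k.$$

Jensen's inequality with weights $q_i/\mu$ now yields

$$d=\sum_i\frac{uq_i}{u+(1-u)z_i}\ge\frac{u\mu}{u+(1-u)(1-\mu/k)}.$$

This rearranges to $\mu\le H(k,u_k)$. Hence $\Phi_{D,\varepsilon}(d)\le\Psi_\varepsilon(d)$.

### B. Projections are extremal

Let $D$ be an orthogonal projection with kernel of dimension $k$, where $d\le k\le n-1$. Take $p_i=d/k$ if $\sigma_i=0$, and $p_i=0$ otherwise. Then (I.4) reads $\rho=k+(n-k)u$, which is (V.1). Therefore

$$\mu(p)=\frac{(1+\theta_k)\,d}{\theta_k+d/k}=H(k,u_k). \tag{V.2}$$

It remains to round a real maximizer $k$ to an integer. If $k<d+1$, then $\Psi_\varepsilon(d)\le k<d+1$, and $D=I$ has $\Phi_{D,\varepsilon}(d)=d$.

Otherwise $k'=\lceil k\rceil-1$ lies in $[d,n-1]$, and $u_{k'}\le u_k$. On the range $k\ge d$, the function $H$ is nonincreasing in $u$ and satisfies $\partial_kH=(1-u)H^2/k^2\le1$. Hence

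$$H(k',u_{k'})\ge H(k',u_k)\ge\Psi_\varepsilon(d)-1.$$

### C. The three regimes

By (I.5), we have $\max\{\varepsilon^2-1,0\}<\theta_k\le\varepsilon^2$ and $k/\theta_k\le n/\varepsilon^2$. The inequality of the arithmetic and geometric means gives

$$H(k,u_k)-d=\frac{1-d/k}{\theta_k/d+1/k}\le\frac12\sqrt{\frac{dk}{\theta_k}}\le\frac{\sqrt{nd}}{2\varepsilon}.$$

We also have $H(k,u_k)\le d(1+1/\theta_k)$.

If $\varepsilon>1$, the last expression is at most $d/(1-\varepsilon^{-2})$. As $d/n\to0$, the choice $k=\sqrt{nd}$ attains this value asymptotically, because $\theta_k\to\varepsilon^2-1$ and $d/k\to0$.

If $\varepsilon\le1$, the same choice gives $\theta_k\to0$ and $H(k,u_k)/d\to\infty$. The bound $H(k,u_k)\le d(1+1/\theta_k)$ then shows that $\theta=\theta_k$ tends to zero along maximizers. Put $\Lambda=(\varepsilon^{-2}-1)n$. As $\theta\to0$, equation (I.5) gives

$$\frac1{H(k,u_k)}\sim\frac\theta d+\frac1{\Lambda\theta}\quad(\varepsilon<1),\qquad\frac1{H(k,u_k)}\sim\frac\theta d+\frac1{n\theta^2}\quad(\varepsilon=1).$$

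The right-hand sides are minimized at $\theta=\sqrt{d/\Lambda}$ and at $\theta=(2d/n)^{1/3}$, respectively. Both values tend to zero and correspond to $k/d\to\infty$, so they are admissible. The resulting maxima of $H$ are asymptotic to $\frac12\sqrt{\Lambda d}$ and $\frac13(4nd^2)^{1/3}$. This completes the proof of Theorem B. ∎

## VI. Applications

### A. The effective condition number

*Proof of Corollary I.2.* The case $C=\{0\}$ is trivial, so assume $\delta(C)>0$. Each summand in (I.4) is at least $\theta/(\theta+\sigma_i^2)$. Dividing (I.4) by $\theta$ thus shows that $\theta(p)\ge\theta_{\min}$. Since $s_i\ge\theta+\sigma_n^2$,

$$\mu(p)\le\frac{1+\theta}{\sigma_n^2+\theta}\sum_ip_i\le\kappa_\varepsilon(D)^2\sum_ip_i.$$

The bound follows from Theorem A.

For optimality, take $p=(0,\dots,0,d)$ and let $d\downarrow0$. At any fixed $\theta'>\theta_{\min}$, the right-hand side of (I.4) is eventually smaller than $\theta'$. Hence $\theta(p)\to\theta_{\min}$ and $\mu(p)/d\to\kappa_\varepsilon(D)^2$.

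Fix $d$ with $\mu(p)>Kd$. Repeating both $D$ and $p$ a total of $N$ times leaves $\theta$ unchanged and multiplies $\mu$ by $N$. The associated ellipsoidal cone $C_N$ has $\delta(C_N)\le Nd+1$ by Lemma IV.1. Proposition IV.2 with $\eta=1/N$ proves the claim for any $b$ with $0<b<\mu(p)-Kd$. ∎

### B. The $\ell_1$-analysis problem

*Proof of Corollary I.4.* Let $I$ be the set of the $k$ deleted coordinates, and put $w=-\operatorname{sign}(y_0)/\sqrt s$. This unit vector lies in the range of $D$, so it can serve as the first singular vector. Take $p_i=s/(k+s)$ on the kernel of $D$ and $p_i=0$ elsewhere. In the original coordinates,

$$C_p=\big\{tw+z:\ \operatorname{supp}z\subseteq I,\ \sqrt k\,\|z\|\le\sqrt s\,t\big\}.$$

The derivative of $\|\cdot\|_1$ at $y_0$ in the direction $tw+z\in C_p$ is $\|z\|_1-\sqrt s\,t\le0$. As the norm is piecewise linear, $C_p$ lies in its descent cone at $y_0$.

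By (V.2) with $d=ks/(k+s)$, we have $\mu(p)=(u_k/s+1/k)^{-1}$. With $\Lambda=(\varepsilon^{-2}-1)n$, equation (I.5) and the assumption on $k$ give

$$u_k\le\theta_k\le k/\Lambda\le s/k.$$

Therefore $\mu(p)\ge k/2$. The claim follows from Proposition IV.2 and the monotonicity of $\delta$. ∎
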